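\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{deff}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newenvironment{pf}{\par\smallskip\noindent{\sc Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE\bf Dispersion Rigidity: from Distribution back to Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dispersion formation control prescribes the covariance eigenvalues of a team instead of its inter-agent distances. We determine exactly how many distances such a prescription can replace. Fix a dimension $d\ge2$, a graph on $n>d$ agents, and any target with distinct positive eigenvalues. We prove that almost every formation with the target dispersion is determined up to congruence by its edge lengths and its dispersion if and only if the graph has at most $d-1$ internal degrees of freedom. The graph may therefore be flexible, and the least number of distances is $2n-4$ in the plane and $3n-8$ in space. Sufficiency extends to repeated positive eigenvalues. It also extends to partial targets: $m$ independent conditions on distinct positive eigenvalues compensate for $m-1$ degrees of freedom, provided that they forbid a common shift of all eigenvalues. We deduce a lower bound on sensing. For any positive definite target and almost every formation attaining it, a controller that senses only distances and can rest at that formation also has equilibria with the wrong dispersion, unless the framework is globally rigid.
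\end{abstract}

\section{Introduction}

In formation control, a desired shape is commonly encoded by distances along the edges of a graph \cite{oh}. If the graph is rigid, the distances determine a generic shape locally \cite{asimow}, and a gradient law stabilizes it \cite{krick}. Other shapes may nevertheless have the same edge lengths. Excluding them requires global rigidity. For $n\ge d+2$ generic agents in $\R^d$, this forces the graph to be $(d+1)$-connected and to remain rigid after the removal of any edge \cite{hendrickson}.

A second tradition controls statistics of the team \cite{belta,yang}. In the \emph{dispersion formation control} of Chen, Bautista Villar, Jayawardhana and Garcia de Marina \cite{chen}, the target consists of the $d$ eigenvalues of the covariance matrix of the positions. These are regulated from relative positions and messages on a connected graph. Higher moments have since been added \cite{moments}. Both works offer statistical targets as an alternative to geometric ones, and this raises two questions. How many distance constraints can a prescribed dispersion replace? Conversely, can the dispersion be enforced with fewer distance measurements than the shape needs?

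We answer both questions for generic formations. Let $k$ be the number of internal degrees of freedom of the graph. For every target with distinct positive eigenvalues, the edge lengths and the dispersion determine a generic formation \emph{globally} if and only if $k\le d-1$ (Theorem~\ref{thm:main} and Table~\ref{tab}). No condition on redundancy or connectivity has to be added. In the other direction, for every positive definite target, the edge lengths of a generic formation enforce its dispersion only if they enforce its entire shape (Corollary~\ref{cor:lower}).

\begin{table}[h]
\caption{Conditions for determining a generic shape ($n\ge d+2$, distinct positive target eigenvalues)}
\label{tab}
\centering
\begin{tabular}{|l||c|c|c|c|}
\hline
Prescribed variables & Uniqueness & Exact condition & Fewest edges, $d=2$ & Fewest edges, $d=3$\\
\hline
Distances \cite{asimow} & local & $k=0$ & $2n-3$ & $3n-6$\\
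Distances \cite{hendrickson,connelly,ght} & global & global rigidity & at least $2n-2$ & at least $3n-5$\\
Distances and dispersion & global & $k\le d-1$ & $2n-4$ & $3n-8$\\
\hline
\end{tabular}
\end{table}

The condition $k\le d-1$ says that there are more equations than unknowns, but such a count does not in general give uniqueness. For instance, $n-2$ triangles on a common edge form a rigid planar graph with $2^{n-3}$ shapes. At least $(n-2)/2$ further distances are needed to single one out, because every vertex of degree two can be flipped. Our result shows that two eigenvalues suffice, even after an edge has been deleted.

The closest earlier work is the characterization of generic global rigidity by Connelly \cite{connelly} and by Gortler, Healy and Thurston \cite{ght}. Which individual distances are determined by the edge lengths is studied in \cite{garamvolgyi,jordan}, and signed areas are used to remove flips from triangulated formations in \cite{anderson}. These results do not treat covariance eigenvalues. We borrow from \cite{connelly} the principle that generic formations with equal measurements share their stresses. From \cite{ght} we borrow the combination of linear Gauss fibres with a mod~2 degree. The main new step shows that a second solution would have to tilt every principal coordinate by an amount fixed by a single parameter. We then construct a formation near which no such tilt exists.

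The paper is organized as follows. Section II introduces the notation and the problem. Section III studies pairs of formations with the same measurements. Section IV proves the main theorems and their consequences for control, and Section V gives two examples that can be checked by hand.

\section{Preliminaries}

\subsection{Notation}
Throughout, $d\ge2$ and $n\ge d+1$. We write $1_n$ for the all-ones vector, $\mathcal H:=1_n^\perp\subset\R^n$, $x(a)$ for the $a$-th entry of $x\in\R^n$, and $A^+$ for the pseudoinverse of $A$.

A property holds for \emph{generic} points of a semialgebraic manifold if it holds outside a semialgebraic subset of lower dimension. It then holds on an open dense set of full measure. We use two standard facts freely. A semialgebraic subset either has lower dimension or contains a nonempty open set. A matrix that depends analytically and semialgebraically on a point of a connected manifold attains its maximal rank generically.

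\subsection{Graph theory and rigidity}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $n$ vertices, and let $\beta_e\in\mathcal H$ be the column of its incidence matrix for the edge $e$. A \emph{weight} $\omega\in\R^{\mathcal E}$, with entries of any sign, defines the Laplacian $\Omega:=\sum_e\omega_e\beta_e\beta_e^\top$.

Two configurations $p,q\in\R^{dn}$ are \emph{equivalent} if they have the same edge lengths, and \emph{congruent} if they differ by an isometry. The framework $\mathcal G(p)$ is \emph{globally rigid} if every configuration equivalent to $p$ is congruent to it. Put $N:=dn-d(d+1)/2$ and write the maximal rank of the Jacobian of the squared edge lengths as $N-k$. We call $k$ the number of \emph{degrees of freedom} of $\mathcal G$, and we call $\mathcal G$ \emph{rigid} if $k=0$. We always have $|\mathcal E|\ge N-k$. Equality holds if $\mathcal G$ is a minimally rigid graph with $k$ edges deleted.

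\subsection{Shapes and dispersion specifications}
Let $p_c$ be the centroid of $p$ and $C=\frac1n\sum_a(p_a-p_c)(p_a-p_c)^\top$ its covariance. For a target $C^*\succ0$, the desired set $\mathcal S$ of \cite{chen} consists of the configurations for which $C$ and $C^*$ have the same eigenvalues.

The \emph{shape} of $p$ is the $n\times n$ matrix $X$ with entries $\frac1n(p_a-p_c)^\top(p_b-p_c)$. Two configurations have the same shape exactly when they are congruent. If $C\succ0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, then
\[
X=\sum_{j=1}^d\lambda_ju_ju_j^\top
\]
with orthonormal $u_1,\dots,u_d\in\mathcal H$. The vector $u_j$ lists the normalized coordinates of the agents along the $j$-th principal axis. We call $u=(u_1,\dots,u_d)$, with each vector taken up to sign, a \emph{frame}. The frames form a compact connected analytic manifold $\mathcal F$ of dimension $N-d$. With $\mathcal W:=\{\lambda_1>\dots>\lambda_d>0\}$, the shapes with distinct positive eigenvalues form a manifold $\mathcal X\cong\mathcal F\times\mathcal W$. The edge lengths are recorded by the linear map
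\[
\ell(X)_e:=\beta_e^\top X\beta_e=\|p_a-p_b\|^2/n,\qquad e=ab\in\mathcal E .
\]

\begin{deff}[Specification]\label{def:spec}
A \emph{specification of codimension} $m\in\{1,\dots,d\}$ is a nonempty connected semialgebraic analytic submanifold $\Sigma\subset\mathcal W$ of dimension $d-m$, no two distinct points of which differ by a multiple of $1_d$. We write $\mathcal X_\Sigma\cong\mathcal F\times\Sigma$ for the shapes that meet it.
\end{deff}

A target of \cite{chen} with distinct positive eigenvalues is the case $\Sigma=\{\lambda^*\}$, $m=d$. Prescribing any $m$ of the eigenvalues gives codimension $m$. Prescribing the trace, the determinant, or the ratio of two eigenvalues gives codimension one.

\begin{deff}[Adapted weight]
A weight $\omega$ is \emph{adapted} to the frame $u$, with \emph{multiplier} $s\in\R^d$, if $\Omega u_j=s_ju_j$ for all $j$. The multiplier is \emph{constant} if it is a multiple of $1_d$.
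\end{deff}

The weights with multiplier zero are the usual equilibrium stresses. The tangent vectors to $\mathcal X$ at $X$ are $\dot X=\sum_j(u_jz_j^\top+z_ju_j^\top)$ with arbitrary $z_j\in\mathcal H$. They satisfy
\begin{equation}\label{eq:tangent}
\dot\lambda_j=2u_j^\top z_j,\qquad \omega^\top\ell(\dot X)=2\sum_jz_j^\top\Omega u_j .
\end{equation}
Hence the orthogonal complement of $\ell(T_X\mathcal X_\Sigma)$ is
\begin{equation}\label{eq:normal}
\mathcal N_\Sigma(X)=\{\omega:\ \omega\text{ is adapted to }u\text{ with multiplier }s\perp T_\lambda\Sigma\}.
\end{equation}

\subsection{Generic fibres}
We recall the semialgebraic form of Sard's theorem.

\begin{lemma}\label{lem:sard}
Let $f$ be an analytic semialgebraic map of maximal rank $\rho$ from a connected semialgebraic analytic manifold to a Euclidean space. There is a $\rho$-dimensional submanifold $\mathcal M$, relatively open in the image of $f$, such that $\mathcal U:=f^{-1}(\mathcal M)$ is open and generic and $f:\mathcal U\to\mathcal M$ is a submersion.
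\end{lemma}
\begin{pf}
The image is semialgebraic of dimension $\rho$, so it is a $\rho$-manifold outside a subset of lower dimension. The image of the points where the rank is below $\rho$ also has lower dimension \cite[Chapters 2 and 9]{bcr}. Remove the closures of these two sets to obtain $\mathcal M$. The preimage of what was removed has no interior, since $f$ has rank $\rho$ on a dense set.
\end{pf}

Unless stated otherwise, $\mathcal U$ refers to $\ell:\mathcal X_\Sigma\to\R^{\mathcal E}$. The set
\[
\mathcal Y:=\{(X,X')\in\mathcal U\times\mathcal U:\ \ell(X)=\ell(X')\}
\]
is then a manifold. Its tangent vectors are the pairs $(\dot X,\dot X')$ tangent to $\mathcal X_\Sigma\times\mathcal X_\Sigma$ with $\ell(\dot X)=\ell(\dot X')$. Since \eqref{eq:normal} is the normal space of $\mathcal M$ at $\ell(X)$, we have
\begin{equation}\label{eq:shared}
\mathcal N_\Sigma(X)=\mathcal N_\Sigma(X')\quad\text{for all }(X,X')\in\mathcal Y .
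\end{equation}
Let $\delta$ be the dimension of the space of multipliers that occur in \eqref{eq:normal} for generic $X$. The stresses of a generic frame form a space of dimension $|\mathcal E|-(N-k)$, so $\ell$ has rank $N-k-\delta$ on $\mathcal U$. As $\dim\mathcal X_\Sigma=N-m$, the fibres of $\ell$ in $\mathcal U$ are manifolds of dimension
\begin{equation}\label{eq:count}
k+\delta-m .
\end{equation}

\subsection{Problem formulation}
A \emph{partner} of $X\in\mathcal X_\Sigma$ is a shape $X'\in\mathcal X_\Sigma$ with $X'\ne X$ and $\ell(X')=\ell(X)$. Note that all partners of a shape in $\mathcal U$ lie in $\mathcal U$.

\begin{problem}[Dispersion rigidity problem]
Given $\Sigma$, for which graphs does a generic shape in $\mathcal X_\Sigma$ have no partner?
\end{problem}

\section{Formations with the same measurements}

By \eqref{eq:count}, a nonzero multiplier exists whenever $k<m$. This section provides the tools to show that a nonzero multiplier excludes partners.

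\subsection{Constant multipliers}
A constant multiplier ties the total variance $\tr X$ to the edge lengths. We regard two equivalent configurations as one configuration in a space with an indefinite metric, and we deform it conformally. Transformations of equivalent pairs are familiar in rigidity theory through the Pogorelov map \cite{gt}.

\begin{pro}[Total variance]\label{pro:trace}
Suppose that every frame in a nonempty open subset of $\mathcal F$ has an adapted weight with multiplier $1_d$. Then $k=0$, and a generic $X\in\mathcal X$ is the only element of $\mathcal X$ with its edge lengths and its trace.
\end{pro}
\begin{pf}
By \eqref{eq:tangent}, the maps $\ell$ and $f:=(\ell,\tr)$ have the same rank on an open subset of $\mathcal X$. Thus both have maximal rank $N-k$. Apply Lemma~\ref{lem:sard} to $f$. Take a generic shape $X$, realized by a configuration $p$ with no three agents collinear. Let $q$ realize a shape $X'\in\mathcal X$ with $f(X')=f(X)$.

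Since $\ell$ has rank $N-k$ at $X$, forgetting the trace is an immersion of $\mathcal M$ at $f(X)$, and hence is injective nearby. Therefore any two equivalent configurations close to $p$ and $q$, respectively, have the same trace. Recall that $\tr X=n^{-2}\sum_{a<b}\|p_a-p_b\|^2$.

On $\R^d\times\R^d$ consider the quadratic form $Q(\xi,\zeta):=\|\xi\|^2-\|\zeta\|^2$, with bilinear form $B$. Put $x_a:=(p_a,q_a)$ and $\epsilon_{ab}:=Q(x_a-x_b)$, so that $\epsilon_{ab}=0$ on edges. For small $c\in\R^{2d}$ let
\[
\tilde x_a:=\frac{x_a-Q(x_a)c}{h_a},\qquad h_a:=1-2B(c,x_a)+Q(c)Q(x_a).
\]
Expansion gives $Q(\tilde x_a-\tilde x_b)=\epsilon_{ab}/(h_ah_b)$. The two halves of $\tilde x$ are therefore equivalent, and the equality of their traces reads $\sum_{a<b}\epsilon_{ab}/(h_ah_b)=0$. Substituting $c=y/Q(y)$ gives $h_a=g_a(y)/Q(y)$ with $g_a(y):=Q(y-x_a)$. Hence
\begin{equation}\label{eq:poly}
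\sum_{a<b}\epsilon_{ab}\prod_{r\ne a,b}g_r(y)=0
\end{equation}
on an open set of real $y$, and so for all $y\in\mathbb C^{2d}$.

Suppose that $\epsilon_{ab}\ne0$, and let $o:=(x_a+x_b)/2$. The set $\{g_a=g_b=0\}$ is given by $B(y-o,x_a-x_b)=0$ and $Q(y-o)=-\epsilon_{ab}/4$. It is a nondegenerate quadric in a hyperplane of dimension $2d-1\ge3$, so it is irreducible and spans that hyperplane. On this quadric, each other $g_r$ agrees with the affine function $g_r-g_a$. That function vanishes identically there only if $x_r-x_a$ is parallel to $x_b-x_a$, which would make $p_a,p_b,p_r$ collinear. Thus at some point of the quadric no other $g_r$ vanishes, contradicting \eqref{eq:poly}.

All $\epsilon_{ab}$ are therefore zero, and $X'=X$. The generic fibres of $f$ have dimension $k$, so $k=0$.
\end{pf}

\subsection{Nonconstant multipliers}

\begin{pro}[Uniform tilt]\label{pro:tilt}
Let $\mathcal O\subset\mathcal U$ be open, and suppose that $\mathcal N_\Sigma(X)$ contains a weight with nonconstant multiplier for every $X\in\mathcal O$. Then every partner of a shape $X=\sum_j\lambda_ju_ju_j^\top\in\mathcal O$ has the form $X'=\sum_j\lambda_jw_jw_j^\top$, where
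\begin{equation}\label{eq:tilt}
w_j=\cos\theta_j\,u_j+\sin\theta_j\,\nu_j,\qquad \lambda_1\sin\theta_1=\dots=\lambda_d\sin\theta_d>0 .
\end{equation}
Here $\theta_j\in(0,\pi/2]$, and $u_1,\dots,u_d,\nu_1,\dots,\nu_d$ are orthonormal in $\mathcal H$.
\end{pro}
\begin{pf}
For $(X,X')\in\mathcal Y$ with $X\in\mathcal O$, write $X'=\sum_j\mu_jw_jw_j^\top$ and $R_{ij}:=u_i^\top w_j$. We claim that $\mu=\lambda$, that $R$ is diagonal, and that $\lambda_j^2(1-R_{jj}^2)$ does not depend on $j$. This gives \eqref{eq:tilt}, since the common value is zero only if $X'=X$. The claim is a closed condition. We may therefore work on the open dense set of pairs at which the zero pattern of $R$ is locally constant.

Whenever $R_{ij}=0$, consider
\[
Z:=u_iw_j^\top+w_ju_i^\top .
\]
By \eqref{eq:tangent}, $Z$ is tangent to $\mathcal X$ at both $X$ and $X'$, with $\dot\lambda=\dot\mu=0$. Hence $(Z,Z)$ is tangent to $\mathcal Y$, and every zero entry of $R$ has zero derivative along it. First-order perturbation of eigenvectors then gives
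\begin{equation}\label{eq:perturb}
w_h^\top(\lambda_lI-X)^+Zu_l+u_l^\top(\mu_hI-X')^+Zw_h=0\qquad\text{whenever }R_{lh}=0 .
\end{equation}
We use this identity three times.

First, $R$ has no zero row. If row $i$ were zero, \eqref{eq:perturb} with $l=i$ would show that the matrix $\big[w_h^\top(\lambda_iI-X)^+w_j\big]_{h,j}$ equals $-\operatorname{diag}(1/\mu_1,\dots,1/\mu_d)$. But $(\lambda_iI-X)^+$ has only $i-1<d$ negative eigenvalues.

Second, take a weight in $\mathcal N_\Sigma(X)$ with nonconstant multiplier $s$. By \eqref{eq:shared} it is also adapted to $w$, say with multiplier $s'$. As $\Omega$ is symmetric, $R_{ij}=0$ unless $s_i=s'_j$. Let $R_{ih}$ and $R_{lj}$ be nonzero entries with $s_i\ne s_l$. Then $h\ne j$ and $R_{ij}=R_{lh}=0$. Moreover $Zu_l=R_{lj}u_i$ and $Zw_h=R_{ih}w_j$, so \eqref{eq:perturb} becomes
\[
R_{ih}R_{lj}\left(\frac1{\lambda_l-\lambda_i}+\frac1{\mu_h-\mu_j}\right)=0 .
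\]
This says that $\lambda_i-\mu_h=\lambda_l-\mu_j$. Since $s$ takes at least two values and no row is zero, the difference $\lambda_i-\mu_h$ has the same value $c$ at all nonzero entries $R_{ih}$. Both spectra are strictly ordered, so $\mu=\lambda-c1_d$ and $R$ is diagonal. Definition~\ref{def:spec} gives $c=0$.

Third, take any $i\ne j$, set $(l,h)=(i,j)$, and write $t_j:=1-R_{jj}^2$. Then \eqref{eq:perturb} reads
\[
\frac{1-t_j}{\lambda_i-\lambda_j}+\frac{t_j}{\lambda_i}+\frac{1-t_i}{\lambda_j-\lambda_i}+\frac{t_i}{\lambda_j}=0 .
\]
Multiplying by $\lambda_i\lambda_j(\lambda_i-\lambda_j)$ yields $\lambda_i^2t_i=\lambda_j^2t_j$.
\end{pf}

For the rest of this section let $\Sigma=\{\lambda^*\}$. We identify $\mathcal X_\Sigma$ with $\mathcal F$ and write $f(u):=\ell(\sum_j\lambda_j^*u_ju_j^\top)$. The space \eqref{eq:normal} is now the space $\mathcal N(u)$ of all adapted weights. Define the joint eigenspaces
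\[
K_j(u):=\{x\in\mathcal H:\ \Omega x=(u_j^\top\Omega u_j)\,x\ \text{ for all }\omega\in\mathcal N(u)\}.
\]
They do not depend on $\lambda^*$, and any two of them are equal or orthogonal. Their dimensions are generically constant, because Cramer's rule provides a basis of $\mathcal N(u)$, valid for generic $u$, that is polynomial in the matrices $u_ju_j^\top$. The next argument adapts that of \cite{ght}.

\begin{pro}[Parity]\label{pro:parity}
Let $\Sigma=\{\lambda^*\}$ and suppose that the fibres of $f$ in $\mathcal U$ have dimension zero. Then a generic frame $u$ has a partner if $\dim K_j(u)\ge2$ for some $j$.
\end{pro}
\begin{pf}
Take $u\in\mathcal U$ near which the Gauss map $\gamma:u\mapsto\mathcal N(u)$ has constant rank. The set
\[
\mathcal B:=\{w\in\mathcal F:\ w_j\in K_j(u)\text{ for all }j\}
\]
is a product of real flag manifolds. It is thus a compact connected analytic manifold without boundary, and its dimension is positive by hypothesis.

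Near $u$, the set $\mathcal B$ is the level set of $\gamma$. Indeed, $w\in\mathcal B$ implies $\mathcal N(w)\supset\mathcal N(u)$, and the dimensions agree. Conversely, if $\mathcal N(w)=\mathcal N(u)$, then $w_j$ is a joint eigenvector that is not orthogonal to $u_j$, so it lies in $K_j(u)$.

We show that $f(\mathcal B)$ lies in the affine space $\mathcal L:=f(u)+df_u(T_u\mathcal B)$. Let $w\in\mathcal B$ be near $u$ and put $y:=f(w)-f(u)$. For any curve $u(t)$ through $u$, the constant rank theorem provides a curve $w(t)$ through $w$ in the same connected local level set as $u(t)$. Take any smooth $\omega(t)\in\mathcal N(u(t))$. The function $\omega(t)^\top f$ is constant on that level set, so
\[
\omega(t)^\top\big(f(w(t))-f(u(t))\big)=0 .
\]
At $t=0$, this identity and its derivative give $\omega^\top y=0$ and $\dot\omega^\top y=0$. The first equation shows that $y=df_u\xi$ for some $\xi$. Differentiating $\omega(t)^\top df_{u(t)}=0$ in a chart turns the second into $\omega^\top d^2f_u(\dot u,\xi)=0$. This holds for all $\dot u$ and all $\omega\in\mathcal N(u)$, so the symmetry of $d^2f_u$ gives $\xi\in\ker d\gamma_u=T_u\mathcal B$. Thus $f(w)\in\mathcal L$ for $w\in\mathcal B$ near $u$, and by analyticity for all $w\in\mathcal B$.

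Since $f$ is an immersion on $\mathcal U$, we have $\dim\mathcal L=\dim\mathcal B$, and $f(u)$ is a regular value of $f:\mathcal B\to\mathcal L$. All regular values of this map have the same number of preimages modulo two \cite[\S4]{milnor}. The map is not onto, because $\mathcal B$ is compact. Hence $f(u)$ has an even number of preimages, one of which is $u$.
\end{pf}

\begin{pro}[Obstruction to tilting]\label{pro:obstruction}
Let $\Sigma=\{\lambda^*\}$ and suppose that a generic frame has an adapted weight with nonconstant multiplier. Then the frames that have a partner do not form a generic set.
\end{pro}
\begin{pf}
Suppose that they do. By Proposition~\ref{pro:tilt}, a generic frame has a partner of the form \eqref{eq:tilt}. In particular, $n\ge2d+1$.

\emph{Step 1: $\mathcal G$ is connected and no two vertices of degree one share a neighbor.} Let $\omega$ be adapted to a generic $u$ with multiplier $s\ne0$. If $\mathcal G$ had a component $\mathcal C\ne\mathcal V$, summing $\Omega u_j=s_ju_j$ over it would give $s_j\sum_{a\in\mathcal C}u_j(a)=0$ for all $j$, and hence $s=0$.

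If $a$ and $a'$ have degree one and a common neighbor $b$, then
\[
s_j=\omega_{ab}\,\chi(u_j)=\omega_{a'b}\,\chi'(u_j),\qquad \chi(x):=1-\frac{x(b)}{x(a)},\quad\chi'(x):=1-\frac{x(b)}{x(a')} .
\]
Both weights are nonzero, so $\chi(u_1)\chi'(u_2)=\chi(u_2)\chi'(u_1)$ for generic $u$. List the vertices as $a,a',b,\dots$. The equation fails near any frame with $2u_1=(1,-1,1,-1,0,\dots)$ and $2u_2=(-1,1,1,-1,0,\dots)$, where its two sides are $0$ and $4$.

\emph{Step 2: some set $T$ of $d$ vertices contains an edge $ab$ and leaves $\mathcal G-T$ connected.} This is a standard argument. In a depth-first search tree, let $b$ be the parent of a deepest vertex, so that all children of $b$ are leaves of the tree. By Step 1, $b$ is not the root, and at most one child of $b$ has degree one in $\mathcal G$. Let $a$ be that child, or any child if there is none. Every other child is adjacent to a proper ancestor of $b$, so $\mathcal G-a-b$ is connected. Now delete $d-2$ further vertices one at a time, each a leaf of a spanning tree of what remains.

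\emph{Step 3: a special frame.} Let $u_2,\dots,u_d$ be an orthonormal basis of the zero-sum vectors supported on $T$, with $u_d=\beta_{ab}/\sqrt2$. Let $u_1\in\mathcal H$ be a unit vector that is a nonzero constant on $T$ and has pairwise distinct entries outside $T$. Then $u$ is a frame.

Approximate $u$ by generic frames, each with a partner \eqref{eq:tilt}. Dividing $\ell(X'-X)=0$ by the common value $\lambda_j^*\sin\theta_j$ gives, for every edge $e$,
\begin{equation}\label{eq:edge}
\sum_{j=1}^d\Big(2\cos\theta_j\,(\beta_e^\top u_j)(\beta_e^\top\nu_j)+\sin\theta_j\big[(\beta_e^\top\nu_j)^2-(\beta_e^\top u_j)^2\big]\Big)=0 .
\end{equation}
By compactness, a subsequence of the data $(\nu,\theta)$ converges. So \eqref{eq:edge} holds at $u$ itself, with $u_1,\dots,u_d,\nu_1,\dots,\nu_d$ orthonormal, $\theta_j\in[0,\pi/2]$, and $\lambda_j^*\sin\theta_j$ independent of $j$.

For $e=ab$, equation \eqref{eq:edge} reads $-2\sin\theta_d=0$. Hence all $\theta_j$ vanish. For an edge $e$ of $\mathcal G-T$, it then reads $(\beta_e^\top u_1)(\beta_e^\top\nu_1)=0$, and the first factor is nonzero. Thus $\nu_1$ is constant outside $T$. It is also constant on $T$, being orthogonal to $u_2,\dots,u_d$. Orthogonality to $u_1$ makes the two constants equal, and $\nu_1\in\mathcal H$ makes them zero. This contradicts $\|\nu_1\|=1$.
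\end{pf}

\section{Dispersion rigidity and formation control}

\subsection{The exact threshold}

\begin{theorem}[Dispersion rigidity]\label{thm:main}
Let $d\ge2$ and $n\ge d+1$. Let $\mathcal G$ have $k$ degrees of freedom in $\R^d$, and let $\Sigma$ be a specification of codimension $m$ in the sense of Definition~\ref{def:spec}. For generic $X\in\mathcal X_\Sigma$, the set of shapes in $\mathcal X_\Sigma$ with the edge lengths of $X$
\begin{enumerate}
\item[(i)] consists of $X$ alone if $k<m$;
\item[(ii)] is a manifold of dimension $k-m$ if $k\ge m$;
\item[(iii)] has at least two elements if $k=m=d$.
\end{enumerate}
In particular, let $C^*\succ0$ have distinct eigenvalues. Then a generic $p\in\mathcal S$ is determined in $\mathcal S$ by its edge lengths, up to congruence, if and only if $k\le d-1$.
\end{theorem}
\begin{pf}
We claim that if $\delta>0$, then a generic shape has no partner. Otherwise, every shape in some nonempty open set $\mathcal O\subset\mathcal U$ has both a partner and a nonzero multiplier in \eqref{eq:normal}. After shrinking $\mathcal O$, either all these multipliers are constant, or each shape in $\mathcal O$ has a nonconstant one.

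In the first case $\delta=1$, and Proposition~\ref{pro:trace} gives $k=0$. Since \eqref{eq:count} is nonnegative, $m=1$. As $1_d\perp T_\lambda\Sigma$ on $\mathcal O$, the set $\mathcal O$ is locally an open part of a level set of the trace in $\mathcal X$. By \eqref{eq:shared}, a weight with multiplier $1_d$ at $X\in\mathcal O$ lies in the normal space at each partner. More directly, $\Sigma$ is connected and analytic, so the trace is constant on all of $\Sigma$, and partners have equal traces. Rescaling the pairs of partners then produces an open subset of $\mathcal X$ whose elements are not determined by their edge lengths and trace. This contradicts Proposition~\ref{pro:trace}.

In the second case, Proposition~\ref{pro:tilt} shows that partners have equal eigenvalues. Fix the spectrum $\lambda^*$ of one shape in $\mathcal O$ and replace $\Sigma$ by $\{\lambda^*\}$. An open set of frames still has both a partner and a nonconstant multiplier. The dimensions of $\mathcal N(u)$ and of its subspace with constant multipliers are generically constant. Hence a generic frame has a nonconstant multiplier.

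We show that a generic frame also has a partner. This is immediate if the generic fibres have positive dimension. Otherwise, take a generic frame in our open set, with a partner \eqref{eq:tilt}. Then $0<\sin\theta_1\le\lambda_d^*/\lambda_1^*<1$, so $w_1$ is neither parallel nor orthogonal to $u_1$. By \eqref{eq:shared}, $w_1$ is a joint eigenvector for $\mathcal N(u)$, so it lies in $K_1(u)$. Thus $\dim K_1\ge2$ on an open set, and hence generically. Proposition~\ref{pro:parity} now gives a generic frame a partner. This contradicts Proposition~\ref{pro:obstruction} and proves the claim.

If $k<m$, then \eqref{eq:count} forces $\delta>0$, and the claim gives (i). If $k\ge m$, then $\delta>0$ would give fibres of positive dimension, against the claim. So $\delta=0$, and \eqref{eq:count} gives (ii). If $k=m=d$, then $\delta=0$ means that all multipliers vanish. Hence $K_1(u)$ contains $u_1,\dots,u_d$, and Proposition~\ref{pro:parity} gives (iii).
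\end{pf}

\begin{theorem}[Repeated eigenvalues]\label{thm:repeated}
If $k\le d-1$, then for every $C^*\succ0$ a generic $p\in\mathcal S$ is determined in $\mathcal S$ by its edge lengths, up to congruence.
\end{theorem}
\begin{pf}
Theorem~\ref{thm:main} and Proposition~\ref{pro:parity}, applied to any point of $\mathcal W$, show that $K_j(u)=\R u_j$ for all $j$ and generic $u$.

The shapes of $\mathcal S$ form a compact connected manifold with tangent vectors $AX-XA$, where $A$ is skew-symmetric on $\mathcal H$. Apply Lemma~\ref{lem:sard} to $\ell$ on this manifold, and define $\mathcal Y$ as before. The normal space at $X$ is $\{\omega:\Omega X=X\Omega\}$, and it is again shared by the two members of a pair in $\mathcal Y$.

A generic $X$ equals $\sum_j\lambda_j^*u_ju_j^\top$ for a generic frame $u$. If $(X,X')\in\mathcal Y$, then $X'$ commutes with $\Omega$ for every $\omega\in\mathcal N(u)$. Hence $X'u_j\in K_j(u)=\R u_j$. In particular, $XX'=X'X$ holds on a neighborhood of this pair in $\mathcal Y$.

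Suppose that $X'u_i=0$ for some $i$. Then there is a unit vector $w$ with $Xw=0$ and $X'w=\mu w$, where $\mu>0$. With $Z=u_iw^\top+wu_i^\top$, the pair $(Z,Z)$ is tangent to $\mathcal Y$. Along it, $XX'-X'X$ has derivative $(\lambda_i^*+\mu)(u_iw^\top-wu_i^\top)\ne0$, a contradiction.

Therefore $X'=\sum_j\lambda^*_{\pi(j)}u_ju_j^\top$ for a permutation $\pi$. Any edge $e$ gives $\sum_j(\lambda^*_{\pi(j)}-\lambda_j^*)(\beta_e^\top u_j)^2=0$. There are finitely many permutations, so for generic $u$ all coefficients vanish. Thus $X'=X$.
\end{pf}

\begin{remark}
The converse in Theorem~\ref{thm:main} needs distinct eigenvalues. For $n=d+1$ and an isotropic target, $\mathcal S$ contains only regular simplices of one size, and no edges are needed.
\end{remark}

\subsection{A lower bound for range sensing}
Suppose that the relative positions sensed in \cite{chen} are replaced by distances. Any closed loop
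\begin{equation}\label{eq:range}
\dot p=F(\xi,\ell(X)),\qquad\dot\xi=H(\xi,\ell(X))
\end{equation}
is allowed, where $X$ is the shape of $p$ and $\xi$ is an internal state. Memory and communication are unrestricted.

\begin{coro}[Sensing lower bound]\label{cor:lower}
Let $C^*\succ0$, let $p^*\in\mathcal S$ be generic, and let $(p^*,\xi^*)$ be an equilibrium of \eqref{eq:range}. If all equilibria near $(p^*,\xi^*)$ have the desired dispersion, then $\mathcal G$ is rigid, so $|\mathcal E|\ge dn-d(d+1)/2$. If all equilibria have the desired dispersion, then $\mathcal G(p^*)$ is globally rigid.
\end{coro}
\begin{pf}
For every $q$ equivalent to $p^*$, the point $(q,\xi^*)$ is an equilibrium. Suppose that $k\ge1$. The shape of $p^*$ has a generic frame. So $\ell$ has maximal rank there on the manifold of shapes of rank $d$, and its level set is locally a manifold. By Proposition~\ref{pro:trace}, no adapted weight has multiplier $1_d$. By \eqref{eq:tangent} and $\tr\dot X=2\sum_ju_j^\top z_j$, the trace is therefore not stationary on that level set. This gives equilibria outside $\mathcal S$ arbitrarily near $(p^*,\xi^*)$.

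If $k=0$, Theorem~\ref{thm:repeated} shows that every configuration equivalent but not congruent to $p^*$ lies outside $\mathcal S$.
\end{pf}

\begin{remark}
The same proof applies to distance-based gradient laws \cite{krick}, which rest wherever the desired edge lengths are met. The corollary does not cover controllers that keep the agents in permanent motion or that rest only at special configurations.
\end{remark}

\subsection{Control law and stability analysis}
Let $C^*\succ0$ have distinct eigenvalues and let $p^*\in\mathcal S$. Assume that the agents have access to $p_c$ and $C$, and let $v_j$ be the unit eigenvectors of $C$. Adding the centralized law of \cite{chen} to the distance-based law gives
\begin{equation}\label{eq:law}
\dot p_a=-\sum_{b:\,ab\in\mathcal E}e_{ab}\,(p_a-p_b)-\sum_{j=1}^d(\lambda_j-\lambda_j^*)\,v_jv_j^\top(p_a-p_c),
\end{equation}
where $e_{ab}:=\|p_a-p_b\|^2-\|p_a^*-p_b^*\|^2$. Where the eigenvalues are distinct, this is the negative gradient flow of
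\[
V:=\frac14\sum_{ab\in\mathcal E}e_{ab}^2+\frac n4\|\lambda-\lambda^*\|^2 .
\]

\begin{coro}[Shape control on flexible graphs]\label{cor:control}
Let $C^*\succ0$ have distinct eigenvalues and let $p^*\in\mathcal S$ be generic. The zeros of $V$ are exactly the configurations congruent to $p^*$ if and only if $k\le d-1$. In that case, every solution of \eqref{eq:law} that starts close enough to $p^*$ converges exponentially to such a configuration.
\end{coro}
\begin{pf}
The first statement is Theorem~\ref{thm:main}. Write $V=\frac12\|\Phi(p)-\Phi(p^*)\|^2$, where $\Phi$ collects the suitably scaled squared lengths and eigenvalues. By \eqref{eq:tangent}, the rank of $\Phi$ depends only on the frame, so it is constant near the generic point $p^*$. Hence $\Phi$ is locally a submersion onto a submanifold. The chord $\Phi(p)-\Phi(p^*)$ has a normal component of size $O(V)$ at $\Phi(p)$.

It follows that $c_1V\le\|\nabla V\|^2\le c_2V$ near $p^*$ for some $c_1,c_2>0$. While the solution stays in this neighborhood, $V$ and $\|\dot p\|$ decay exponentially, and the path has length $O(\sqrt{V(0)})$. A solution that starts close enough to $p^*$ therefore never leaves, and it converges exponentially to a zero of $V$.
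\end{pf}

The uniqueness in Corollary~\ref{cor:control} is global, but the convergence is local. We do not exclude critical points with $V>0$.

\section{Examples}

We first check Theorem~\ref{thm:main} on a planar four-bar linkage, for which $k=1$. Let $a,b,c,e$ be its squared sides in cyclic order, and let $x,y$ be its squared diagonals. Given the sides, $\tr C$ determines $x+y$. Double centering of the squared-distance matrix shows that $64\tr C^2$ equals $x^2+y^2$ plus a function of $x+y$ and the sides. The dispersion thus determines $x$ and $y$ up to exchange.

Planarity is the Cayley--Menger equation $P(x,y)=0$, where, with $x$ the diagonal that closes the sides $a$ and $b$,
\begin{align*}
P(x,y)={}&xy(a+b+c+e-x-y)+ac(x+y+b+e-a-c)\\
&+be(x+y+a+c-b-e)-x(ab+ce)-y(ae+bc).
\end{align*}
We have $P(y,x)-P(x,y)=(x-y)(a-c)(b-e)$. Hence the sides and the dispersion determine the shape whenever no two opposite sides are equal.

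The second example shows that genericity cannot be dropped. Take a nondegenerate planar triangle of agents $1,2,3$ with its three edges. Add $h\ge1$ equilateral triangles of agents centered at agent $1$, each with its three sides and two edges to agent $1$. The graph has $n=3+3h$ vertices, $3+5h$ edges, and $k=h$. Each added triangle can rotate about agent $1$. Its first moment about that agent is zero and its second moment is isotropic, so $C$ does not change.

For $h=1$, a continuum of shapes shares the same edge lengths and dispersion although $k<d$. For any $h$, these $(5n-6)/3$ distances enforce the dispersion locally, whereas a generic formation needs $2n-3$.

\section{Conclusions}
For generic formations and targets with distinct positive eigenvalues, a prescribed dispersion removes every ambiguity of shape exactly when the graph has at most $d-1$ degrees of freedom. Conversely, distances enforce the dispersion of a generic formation only by enforcing its shape. A range-only controller that rests at such a formation therefore cannot work on arbitrary connected graphs. Two cases remain open here: the exact threshold for repeated eigenvalues, where we proved only sufficiency, and specifications that allow a common shift of the eigenvalues, such as a prescribed gap $\lambda_1-\lambda_2$.

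\begin{thebibliography}{99}
\bibitem{oh} K.-K. Oh, M.-C. Park, and H.-S. Ahn, ``A survey of multi-agent formation control,'' \emph{Automatica}, vol. 53, 2015.
\bibitem{asimow} L. Asimow and B. Roth, ``The rigidity of graphs,'' \emph{Trans. Amer. Math. Soc.}, vol. 245, 1978.
\bibitem{krick} L. Krick, M. E. Broucke, and B. A. Francis, ``Stabilisation of infinitesimally rigid formations of multi-robot networks,'' \emph{Int. J. Control}, vol. 82, 2009.
\bibitem{hendrickson} B. Hendrickson, ``Conditions for unique graph realizations,'' \emph{SIAM J. Comput.}, vol. 21, 1992.
\bibitem{belta} C. Belta and V. Kumar, ``Abstraction and control for groups of robots,'' \emph{IEEE Trans. Robot.}, vol. 20, 2004.
\bibitem{yang} P. Yang, R. A. Freeman, and K. M. Lynch, ``Multi-agent coordination by decentralized estimation and control,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.
\bibitem{chen} J. Chen, J. Bautista Villar, B. Jayawardhana, and H. Garcia de Marina, ``Dispersion formation control: from geometry to distribution,'' arXiv:2509.19784, 2025.
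\bibitem{moments} J. Chen and H. Garcia de Marina, ``Distributed shaping of robot swarms through spatial moments of arbitrary order,'' arXiv:2611.19272, 2026.
\bibitem{connelly} R. Connelly, ``Generic global rigidity,'' \emph{Discrete Comput. Geom.}, vol. 33, 2005.
\bibitem{ght} S. J. Gortler, A. D. Healy, and D. P. Thurston, ``Characterizing generic global rigidity,'' \emph{Amer. J. Math.}, vol. 132, 2010.
\bibitem{garamvolgyi} D. Garamv\"olgyi, ``Stress-linked pairs of vertices and the generic stress matroid,'' arXiv:2308.16851, 2023.
\bibitem{jordan} T. Jord\'an and S. Tanigawa, ``Characterizing globally linked pairs in graphs,'' arXiv:2603.25428, 2026.
\bibitem{anderson} B. D. O. Anderson, Z. Sun, T. Sugie, S. Azuma, and K. Sakurama, ``Formation shape control with distance and area constraints,'' \emph{IFAC J. Syst. Control}, vol. 1, 2017.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
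\bibitem{gt} S. J. Gortler and D. P. Thurston, ``Generic global rigidity in complex and pseudo-Euclidean spaces,'' arXiv:1212.6685.
\bibitem{milnor} J. Milnor, \emph{Topology from the Differentiable Viewpoint}. University Press of Virginia, 1965.
\end{thebibliography}

\end{document}
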